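\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\ol}{\overline}

\begin{document}
\title{\bf Loss of Self-Averaging in Large Perceptrons\\ with Structurally Biased Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine rigorously the $N\to\infty$ limit of on-line perceptron learning from inputs whose components have a fixed non-zero mean $a$. Rae, Heimel and Coolen argued that the overlap of the student with the bias stays random, while its squared length $Q$ and its overlap $R$ with the teacher become deterministic. We prove that the limit is instead a degenerate diffusion in three variables, which depends also on the third moment of the inputs. For every non-zero bias and every positive time, $(R,Q)$ has a probability density, even when the teacher and the initial weights are held fixed. We further obtain the exact pre-factor in the time-averaged $t^{-1/3}$ law of the generalisation error. Its ratio to the earlier prediction is $1+(\pi-3)a^6/18+O(a^8)$ for weak bias, and tends to zero for strong bias.
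\end{abstract}

\tableofcontents

\section{Introduction}

The perceptron \cite{rosenblatt} is the standard test case for theories of learning dynamics. Most of what is known about it in high dimensions rests on self-averaging: as the number $N$ of weights grows, a few order parameters cease to fluctuate and obey ordinary differential equations. For unbiased inputs these are the squared length $Q$ of the student vector and its overlap $R$ with the teacher. Under the perceptron rule their equations give a generalisation error proportional to $t^{-1/3}$ after $tN$ examples \cite{BR,BSS}. See \cite{MC} for a review, and \cite{KTR} for a recent account of the boundary-layer mechanism behind this exponent.

Reents and Urbanczik \cite{RU} proved self-averaging under Lipschitz and moment conditions. Ben Arous, Gheissari and Jagannath \cite{BGJ} proved a general limit theorem for order parameters with small increments; in their examples, dynamical noise survives only after magnification around a fixed point. Deterministic limits are also known for Gaussian inputs whose covariance is bounded in operator norm \cite{CPPS}. For smooth losses, delocalised weights and product inputs with mean vectors of bounded length, Gheissari and Jagannath \cite{GJ} showed that the limiting differential equations depend on the first two input moments only.

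These theorems do not cover a structural bias, where each input component has a fixed mean $a\neq0$. The mean input $\bA$ then has length of order $\sqrt N$, and the overlap $S$ of the student with $\bA$ makes jumps of order one. Input bias in linear networks was treated in \cite{SB}. For the non-linear perceptron the closest work, and to our knowledge the most advanced, is that of Rae, Heimel and Coolen \cite{RHC}. By formal expansions they found three phases. In phase I, $S$ falls to order one. In phase II it equilibrates on a lattice. In phase III a slow random walk, whose role they credit to Sollich, is added to this lattice motion. Their central conclusion is that $(R,Q)$ is deterministic in phase III and obeys closed equations averaged over $S$. After replacing $S$ by a single value, they also predicted the pre-factor of the $t^{-1/3}$ law.

Here we derive the macroscopic laws with proofs, for all bounded i.i.d.\ input components. The lattice and the random walk are confirmed, but both conclusions change. The {\em position of the lattice} is a third slow order parameter $W$. It diffuses on the time scale of learning, and so cannot be averaged out. Theorem \ref{thm:limit} identifies the limit of $(W,R,Q)$ as a diffusion, with a drift that is absent from \cite{RHC} and involves the third input moment. Theorem \ref{thm:density} shows that the noise in $W$ always reaches $R$ and $Q$: their joint law has a density at every positive time. Theorem \ref{thm:long} gives the exact pre-factor of the time-averaged learning curve, and shows that the relative fluctuations of the error never die out.

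\section{Definitions}\label{sec:def}

The inputs $\bxi_0,\bxi_1,\ldots\in\mathbb{R}^N$ are independent copies of $\bxi=\bA+\bv$. Here $\bA=a(1,\ldots,1)$, and the $v_i$ are independent copies of a fixed bounded variable $v$ with mean zero and variance $\sigma^2$. We normalise so that $0<a<1$ and $a^2+\sigma^2=1$, and put
\[
\delta=a^2,\qquad \gamma=\sigma^2-\frac{a\,\E v^3}{2\sigma^2},\qquad \Sigma=\sum_i v_i .
\]
The binary inputs of \cite{RHC} have $\E v^3=-2a\sigma^2$ and $\gamma=1$. Given a teacher $\bB$ of unit length, the student follows the perceptron rule
\begin{equation}\label{rule}
\bJ_{n+1}=\bJ_n+N^{-1}\chi_n\bxi_n,\qquad \chi_n=\ind[\bB\cdot\bxi_n>0]-\ind[\bJ_n\cdot\bxi_n>0].
\end{equation}
Any other constant learning rate $\eta$ reduces to this one on replacing $\bJ$ by $\bJ/\eta$. We write $\E_n$ and $\Prob_n$ for averages over $\bxi_n$ given the past, so that the generalisation error is $E_g(\bJ_n)=\E_n\chi_n^2$. The letters $c,C$ denote positive constants, independent of $N$, which may change from line to line.

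Our observables are
\[
S_n=\bJ_n\cdot\bA,\qquad R_n=\bJ_n\cdot\bB,\qquad Q_n=|\bJ_n^\perp|^2=|\bJ_n|^2-S_n^2/(a^2N),
\]
where $\perp$ denotes the component orthogonal to $\bA$. Once $S_n$ is of order one, $Q_n=|\bJ_n|^2+O(1/N)$. We also choose $W_0\in S_0+\delta\mathbb{Z}$ and define
\begin{equation}\label{Wn}
W_{n+1}=W_n+aN^{-1}\chi_n\Sigma_n,\qquad X_n=(W_n,R_n,Q_n).
\end{equation}
The increments satisfy $\Delta S_n=\delta\chi_n+\Delta W_n$, so $S_n\in W_n+\delta\mathbb{Z}$ for all $n$.

The pair $(\bB,\bJ_0)$ is random, independent of the inputs, and generic in the following sense.
\begin{itemize}
\item[(H1)] $\bB=\bB'/|\bB'|$, and each of $\sqrt N\bB'$ and $\sqrt N\bJ_0$ has a density on $\mathbb{R}^N$ bounded by $C^N$.
\item[(H2)] With probability tending to one, $\frac12\le|\bB'|\le2$, $|\bJ_0|\le C$ and $\|\bB\|_\infty+\|\bJ_0\|_\infty\le N^{-1/3}$.
\item[(H3)] In probability, $\bB\cdot\bA\to\lambda$ and $X_0\to(W(0),R(0),Q(0))$. The limits are non-random, with $R(0)\ge0$ and $Q(0)>R(0)^2$.
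\end{itemize}
For example, give $\bB'$ and $\bJ_0$ independent centred Gaussian entries of variance $1/N$, and condition $\bB\cdot\bA$ and $S_0$ modulo $\delta$ to lie within $1/N$ of prescribed values. The entries of $\bJ_0$ may also have a common mean of order $N^{-1/2}$. Then $S_0$ is of order $\sqrt N$, as in \cite{RHC}.

The limiting coefficients are built from Gaussian averages. Let $\varphi_s$ be the centred normal density of variance $s^2$, let $\varphi=\varphi_1$, and let $\Phi$ be its distribution function. For real $S,R,Q$ with $Q>R^2$ put
\[
V=Q-R^2,\qquad q=\sigma\sqrt V,\qquad s=\sigma\sqrt Q,\qquad u=S-\lambda R,\qquad\beta=\lambda/\sigma .
\]
Let $y\sim\mathcal N(\lambda,\sigma^2)$ and $H\sim\mathcal N(u,q^2)$ be independent, with averages $\bra\cdots\ket$. The teacher and student fields are modelled by $y$ and $h=Ry+H\sim\mathcal N(S,s^2)$. With $\chi=\ind[y>0]-\ind[h>0]$, define
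\[
p_\pm=\bra\ind[\chi=\pm1]\ket,\qquad E=p_++p_-,\qquad f=\varphi_s(S),\qquad f_B=\varphi_\sigma(\lambda).
\]
Gaussian integration by parts gives
\begin{equation}\label{ibp}
\bra\chi y\ket=\lambda(p_+-p_-)+\sigma^2(f_B-Rf),\qquad \bra\chi(h-S)\ket=\sigma^2(Rf_B-Qf).
\end{equation}

For fixed $X=(W,R,Q)$, the {\em frozen chain} on $W+\delta\mathbb{Z}$ moves from $S$ to $S\pm\delta$ with probability $p_\pm(S)$, and otherwise stays. This is the phase II chain of \cite{RHC}. As $S\to\pm\infty$, $p_\pm$ decreases to zero while $p_\mp$ increases. There is therefore a unique stationary law $w_X$, determined by
\begin{equation}\label{balance}
w_X(S+\delta)\,p_-(S+\delta)=w_X(S)\,p_+(S).
\end{equation}
We write $\ol g=\sum_Sw_X(S)g(S)$. Stationarity of $S$ and $S^2$ gives
\begin{equation}\label{stat}
\ol{p_+-p_-}=0,\qquad 2\,\ol{S(p_+-p_-)}=-\delta\ol E .
\end{equation}
Relative to a fixed site, the weight $j$ sites away is a product of $j$ ratios, which tend to zero and have bounded derivatives in $X$. Each derivative of this weight is thus $O(2^{-j})$, locally uniformly in $X$. It follows that $\ol f$, $\ol{Sf}$ and $\ol E$ are smooth on $\{V>0\}$. They have period $\delta$ in $W$.

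\section{From Single Steps to Macroscopic Increments}\label{sec:micro}

To find the drift of $W_n$ we need $\E_n[\chi_n\Sigma_n]$ up to $o(1)$, although $\Sigma_n$ is of order $\sqrt N$. The central limit theorem is not accurate enough, and for discrete inputs the next term is sensitive to arithmetic relations among the weights. Given constants $\epsilon,K>0$, we call a vector $\bJ$ {\em good} if $|\bJ|\le K$, $\|\bJ\|_\infty\le KN^{-1/3}$ and
\begin{equation}\label{spread}
\sum_i\sin^2(kJ_i)\ge\epsilon N\qquad\text{for all }k\in[\sqrt N,N^4].
\end{equation}
The next two lemmas are proved in appendix \ref{app:micro}.

\begin{lemma}\label{lem:good}
For each $T$ there are $\epsilon,K$ such that, with probability tending to one, $\bB$ and all $\bJ_n$ with $n\le TN$ are good.
\end{lemma}

\begin{lemma}\label{lem:edge}
Uniformly over good $\bJ$, with $S=\bJ\cdot\bA$,
\[
a\,\E\big[\Sigma\,\ind[\bJ\cdot\bxi>0]\big]=\gamma S\varphi_{\sigma|\bJ|}(S)+o(1).
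\]
\end{lemma}

Fix $T$. Every subsequence in $N$ has a further subsequence along which, almost surely, the limits in (H3) hold and the conditional probability of the event in lemma \ref{lem:good}, given $(\bB,\bJ_0)$, tends to one. Until the end of section \ref{sec:III} we may therefore regard $(\bB,\bJ_0)$ as a non-random sequence with these properties.

\begin{lemma}\label{lem:step}
If $\bJ_n$ is good, then
\begin{equation}\label{moments}
|\E_n\Delta X_n|\le C/N,\qquad \E_n|\Delta W_n|^4\le C/N^2,\qquad \E_n(|\Delta R_n|^4+|\Delta Q_n|^4)\le C/N^4 .
\end{equation}
If also $|S_n|\le L$ and $Q_n-R_n^2\ge1/L$ for a fixed $L$, the following hold up to uniform errors $o(1)$, with the right sides evaluated at $(S_n,R_n,Q_n)$:
\begin{gather*}
\Prob_n(\chi_n=\pm1)=p_\pm,\qquad N\E_n\Delta W_n=\gamma(\lambda f_B-Sf),\qquad N\E_n(\Delta W_n)^2=a^2\sigma^2E,\\
N\E_n\Delta R_n=\bra\chi y\ket,\qquad N\E_n\Delta Q_n=2\bra\chi(h-S)\ket+\sigma^2E .
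\end{gather*}
The first of these five relations does not require (\ref{spread}).
\end{lemma}

\begin{proof}
Besides (\ref{Wn}) we have, omitting the index $n$,
\[
\Delta R=N^{-1}\chi\,\bB\cdot\bxi,\qquad \Delta Q=2N^{-1}\chi\,\bJ^\perp\cdot\bv+N^{-2}\chi^2|\bv^\perp|^2 .
\]
The claims about $\E_n\Delta W_n$ follow from lemma \ref{lem:edge}, applied to $\bB$ and to $\bJ_n$. All moments of $\bB\cdot\bv$, $\bJ^\perp\cdot\bv$, $\Sigma/\sqrt N$ and $|\bv^\perp|^2/N$ are bounded, which gives the rest of (\ref{moments}).

For the other relations it suffices to consider sequences along which $(S,R,Q)$ converges. By Lindeberg's theorem, $(\bB\cdot\bxi,\bJ\cdot\bxi,\Sigma/\sqrt N)$ tends in law to $(y,h,z)$ with $z\sim\mathcal N(0,\sigma^2)$. The covariances of the third variable with the first two are $O(N^{-1/2})$, so $z$ is independent of $(y,h)$. Also $|\bJ-\bJ^\perp|\to0$, and $|\bv^\perp|^2/N\to\sigma^2$ in probability. The moment bounds give convergence of the expectations.
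\end{proof}

\section{Phases I and II: Relaxation on a Lattice}

Fix a constant $V_0$ with $0<V_0<V(0)$. Let $\zeta$ be the first $n$ at which $\bJ_n$ is not good, or $Q_n-R_n^2<V_0$, or $n\ge TN$. Part (a) of the next lemma says that phase I ends within $O(\sqrt N)$ steps. Part (b) says that $S_n$ is afterwards in equilibrium on its current lattice.

\begin{lemma}\label{lem:average}
{\rm(a)} There is $\alpha>0$ such that $\E[e^{\alpha|S_n|};n\le\zeta]\le C$ for all $n\ge C\sqrt N$.

{\rm(b)} Let $g(S,X)$ be bounded and uniformly continuous whenever $(R,Q)$ is restricted to a compact subset of $\{V>0\}$. Put $\varepsilon_n=(g(S_n,X_n)-\ol g(X_n))\ind[n<\zeta]$. Then
\[
\E\max_n\Big|N^{-1}\sum_{k<n}\varepsilon_k\Big|\to0 .
\]
If $t>0$ and $\Prob(\zeta\le Nt)\to0$, then also $\E\varepsilon_{\lfloor Nt\rfloor}\to0$.
\end{lemma}

\begin{proof}
(a) For $n<\zeta$ we have $\E_n\Delta S_n=\delta\E_n\chi_n+O(1/N)$. Now $\Prob(\bB\cdot\bxi>0)\to\Phi(\beta)\in(0,1)$, while by Chebyshev's inequality $\Prob_n(\bJ_n\cdot\bxi_n>0)$ is within $K^2/S_n^2$ of $\ind[S_n>0]$. Hence $\mathrm{sgn}(S_n)\E_n\Delta S_n\le-c$ when $|S_n|\ge C$. Since $|\Delta S_n|\le C$, there are $\alpha>0$ and $\varrho<1$ with
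\begin{equation}\label{lyap}
\E_ne^{\alpha|S_{n+1}|}\le\varrho\, e^{\alpha|S_n|}+C\qquad(n<\zeta).
\end{equation}
Iterate this inequality and use $|S_0|\le C\sqrt N$.

(b) Before $\zeta$, the pair $(R_n,Q_n)$ lies in a fixed compact subset of $\{V>0\}$. The corresponding frozen chains satisfy (\ref{lyap}) with common constants. Their three transition probabilities are bounded below on each bounded range of $S$, so a fixed power of the transition kernel has a uniform minorisation on such a range. By Harris's theorem \cite{HM}, their laws after $j$ steps from $S$ are within $Ce^{\alpha|S|-cj}$ of $w_X$ in total variation, with constants that depend only on those in the drift and minorisation conditions. Consequently, as $\ell\to\infty$, the expectation of $g$ after $\ell$ steps tends to $\ol g$, and the average of $g$ over $\ell$ steps tends to $\ol g$ in mean square. Both limits are uniform in $X$ and in starting points $|S|\le L$.

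Fix $L$ and $\ell$, and condition on the past at a step $n<\zeta$ with $|S_n|\le L$. During the next $\ell$ steps each weight changes by $O(1/N)$, $R$ and $Q$ change by $O(N^{-1/2})$, and the change in $W$ tends to zero in probability. The first relation of lemma \ref{lem:step} thus applies to all these steps. So $\chi_n,\ldots,\chi_{n+\ell-1}$ can be coupled to the moves of the frozen chain with parameter $X_n$, with a failure probability that tends to zero uniformly.

Cut the sum into blocks of length $\ell$. By (a), the blocks that start with $|S_n|>L$ contribute at most $Ce^{-\alpha L}+o(1)$, and an incomplete block contributes $O(\ell/N)$. Let $N$, $\ell$ and $L$ tend to infinity, in that order. For the last claim, use the single block that ends at $\lfloor Nt\rfloor$.
\end{proof}

\section{Phase III: A Degenerate Diffusion}\label{sec:III}

When a fast motion has many invariant laws, their label must be kept as a slow variable. This is a familiar principle of averaging theory (see e.g.\ \cite{FK}), and here the label is $W$. Averaging lemma \ref{lem:step} over $w_X$, with the help of (\ref{ibp}) and (\ref{stat}), leads to
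\begin{align}
dW&=\gamma\big(\lambda f_B-\ol{Sf}\big)\,dt+a\sigma\sqrt{\ol E}\;db(t),\label{dW}\\
\dot R&=\sigma^2\big(f_B-R\ol f\big)&&=\ol{\bra\chi y\ket},\label{dR}\\
\dot Q&=\sigma^2\big(2Rf_B-2Q\ol f+\ol E\big)&&=2\ol{\bra\chi h\ket}+\ol E,\label{dQ}
\end{align}
where $b$ is a standard Brownian motion. The last two equations imply
\begin{equation}\label{dV}
\dot V=\sigma^2\big(\ol E-2V\ol f\big)=2\ol{\bra\chi H\ket}+\ol E .
\end{equation}

\begin{lemma}\label{lem:bounds}
For any continuous function $W(\cdot)$, the solution of (\ref{dR},\ref{dQ}) with the initial values in {\rm(H3)} exists for all $t\ge0$. Moreover $R$ increases strictly to infinity, $\dot Q\le\ol E$, and $V_-\le V\le V_+$ for positive constants that do not depend on $W(\cdot)$.
\end{lemma}

\begin{proof}
We have $\chi y=|y|\chi^2$ and $\chi h\le0$. So $\dot R>0$ and $\dot Q\le\ol E\le1$.

Put $\omega=R/\sqrt Q$ and $z=(h-S)/s$. Conditioning on $z$ gives, for every $S$,
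\[
E\ge\Big\bra\Phi\Big(-\frac{|\beta+\omega z|}{\sqrt{1-\omega^2}}\Big)\Big\ket\ge c\sqrt{1-\omega^2}=c\sqrt{V/Q}.
\]
The second inequality is clear for $\omega\le\frac12$. For $\omega>\frac12$, restrict the average to $|\beta+\omega z|\le\sqrt{1-\omega^2}$. Since $f\le C/\sqrt Q$, equation (\ref{dV}) gives $\dot V\ge\sqrt{V/Q}\,(c-C\sqrt V)$. This proves $V\ge V_-$, and global existence follows.

The density of $y$ is bounded, so $\bra|y|\chi^2\ket\ge cE^2$. Hence $\dot R\ge cV_-/(V_-+R^2)$, and $R\to\infty$.

For $R>0$ we have $\chi H=-|H|\chi^2$. Given $H$, an error occurs when $y$ lies between $0$ and $-H/R$. The probability of this lies between two constant multiples of $\min(1,|H|/R)$. Increasing functions of $|H|$ are positively correlated, so $\bra|H|\chi^2\ket\ge c\bra|H|\ket E\ge c\sqrt V E$. Thus $\dot V\le\ol E(1-c\sqrt V)$, which proves $V\le V_+$.
\end{proof}

The coefficients of (\ref{dW}--\ref{dQ}) are smooth and periodic in $W$. By the lemma, the system has a unique global solution $X(t)$ with the initial value in (H3). We put $M(t)=\int_0^t\ol E\,dt'$.

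\begin{theorem}\label{thm:limit}
Assume {\rm(H1)--(H3)}. The following weak limits hold for the conditional laws given $(\bB,\bJ_0)$, in probability, and hence also for the unconditional laws.
\begin{itemize}
\item[\rm(i)] The process $\big(X_{\lfloor Nt\rfloor},\,N^{-1}\sum_{n<Nt}\chi_n^2\big)$ converges to $(X(t),M(t))$ on bounded time intervals. Thus $M$ counts the mistakes per weight.
\item[\rm(ii)] For fixed $t>0$ and $n=\lfloor Nt\rfloor$, the variables $\big(X_n,S_n,|\bJ_n|^2,E_g(\bJ_n)\big)$ converge jointly to $\big(X(t),S,Q(t),E(S,R(t),Q(t))\big)$, where $S$ has the law $w_{X(t)}$ given $X(t)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $V_0=V_-/2$ and $X^N(t)=X_{\lfloor Nt\rfloor\wedge\zeta}$. By (\ref{moments}), the drift over $k$ steps is $O(k/N)$. By Burkholder's inequality, the martingale increment over $k$ steps has fourth moment $O(k^2/N^2)$. So $(X^N,\zeta/N)$ is tight, and any limit point $(X^*,\zeta^*)$ has continuous paths.

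For smooth $F(X)$ of compact support, put
\[
\mathcal L_SF=\gamma(\lambda f_B-Sf)\partial_WF+\tfrac12a^2\sigma^2E\,\partial_W^2F+\bra\chi y\ket\partial_RF+\big(2\bra\chi(h-S)\ket+\sigma^2E\big)\partial_QF .
\]
Its average $\mathcal LF=\ol{\mathcal L_SF}$ is the generator of (\ref{dW}--\ref{dQ}). By Taylor's formula and lemma \ref{lem:step}, $N\E_n[F(X_{n+1})-F(X_n)]$ is bounded for $n<\zeta$, and equals $\mathcal L_{S_n}F(X_n)+o(1)$ when $|S_n|\le L$. Lemma \ref{lem:average}(a) disposes of the steps with $|S_n|>L$ as $L\to\infty$, and lemma \ref{lem:average}(b) replaces $\mathcal L_SF$ by $\mathcal LF$. Passing to the limit, we find that
\[
F(X^*(t))-\int_0^{t\wedge\zeta^*}\mathcal LF(X^*(t'))\,dt'
\]
is a martingale for the filtration generated by $(X^*(t),t\wedge\zeta^*)$.

The operator $\mathcal L$ has no second derivatives in $R$ or $Q$, so these coordinates of $X^*$ solve (\ref{dR},\ref{dQ}) up to time $\zeta^*$. By lemma \ref{lem:bounds} they satisfy $V\ge2V_0$. The probability that $X^N$ is stopped by the condition $Q_n-R_n^2<V_0$ therefore tends to zero. Together with lemma \ref{lem:good}, this gives $\zeta^*=T$ almost surely. Uniqueness for the martingale problem now identifies the law of $X^*$ with that of $X$.

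The differences $\chi_n^2-\E_n\chi_n^2$ are bounded martingale increments. So the rest of (i) follows from lemmas \ref{lem:step} and \ref{lem:average}, with $g=E$. For (ii), take $T>t$. The last claim of lemma \ref{lem:average} gives the limit of $(X_n,S_n)$. The definition of $Q_n$ and lemma \ref{lem:step} give the other two components.
\end{proof}

\section{Failure of Self-Averaging}

Noise enters $R$ and $Q$ only if the lattice averages in (\ref{dR},\ref{dQ}) depend on $W$. This dependence can be very weak for real $W$. In appendix \ref{app:complex} we detect it by moving $W$ far into the complex plane, with the following result.

\begin{lemma}\label{lem:indep}
Fix $R>0$ and $Q>R^2$. As functions of $W$, the averages $\ol f$, $\ol E$ and $\ol{Sf}$ are real-analytic, and $1,\ol f,\ol E$ are linearly independent over $\mathbb{R}$. If $\lambda\ne0$, then $\ol{Sf}$ is not constant.
\end{lemma}

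\begin{theorem}\label{thm:density}
For every $a\in(0,1)$, every $\lambda$ and every $t>0$, the law of $X(t)$ has a smooth density on $\{R>0,V>0\}$. In particular $(R(t),Q(t))$ has a density in the plane, and neither $R$ nor $Q$ is self-averaging. If $\lambda\ne0$, input laws with the same $a$ but different third moments give different laws for the process $X$.
\end{theorem}

\begin{proof}
Write $\mathcal L=\frac12\mathcal V_1^2+\mathcal V_0$, with $\mathcal V_1=a\sigma\sqrt{\ol E}\,\partial_W$. The $(R,Q)$ components of $\mathcal V_0$ are the right sides $G_R,G_Q$ of (\ref{dR},\ref{dQ}). Those of the $k$-fold bracket $[\mathcal V_1,[\ldots,[\mathcal V_1,\mathcal V_0]]]$ are $\mathcal V_1^kG_R$ and $\mathcal V_1^kG_Q$.

Suppose that $\mathcal V_1$ and these brackets, for $k\ge1$, fail to span $\mathbb{R}^3$ at some point. Then a non-trivial combination $G=\alpha G_R+\alpha'G_Q$ satisfies $\mathcal V_1^kG=0$ there for all $k\ge1$. Since $\ol E>0$, all $W$-derivatives of $G$ vanish at that point, and by analyticity $G$ is constant in $W$. Lemma \ref{lem:indep} gives first $\alpha'=0$, from the coefficient of $\ol E$, and then $\alpha R=0$. This is a contradiction.

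Hence $\mathcal V_1$ and $\partial_t+\mathcal V_0$ generate a Lie algebra of full rank at each point of $(0,\infty)\times\{R>0,V>0\}$. By H\"ormander's theorem \cite{hormander}, every distributional solution of $\partial_tP=\mathcal L^*P$ on this set is smooth. The law of $X(t)$ is such a solution, and for $t>0$ it gives full mass to $\{R>0,V>0\}$. It is weakly continuous in $t$, so it agrees with the smooth solution at every $t>0$.

Finally, let $\lambda\ne0$. By lemma \ref{lem:indep}, $\lambda f_B-\ol{Sf}$ vanishes only on a null set, so it is almost surely non-zero at $X(t)$. The law of $X$ determines the drift of $W$, and therefore determines $\gamma$.
\end{proof}

Thus two runs with the same teacher and the same initial weights, but independent examples, have macroscopically different $R$ and $Q$ at each $t>0$. The opposite conclusion is reached in \cite{RHC} by integrating out $S$, which leaves a continuity equation for the law of $(R,Q)$, and taking a point mass as its solution. That step would be justified for a given Lipschitz velocity field. Here, however, the velocity depends on the unknown conditional law of $S$. The first term of (\ref{dW}) is also absent from \cite{RHC}. It comes from the $O(N^{-1/2})$ dependence between $\Sigma/\sqrt N$ and the two fields.

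\section{Long-Time Behaviour of the Generalisation Error}\label{sec:long}

We now let $t\to\infty$ in the limiting process. The prediction of \cite{RHC}, obtained by setting $S=\lambda\sqrt Q$, is
\begin{equation}\label{old}
E_g\sim\rho(a)\,e^{-\beta^2/3}\,t^{-1/3},\qquad \rho(a)=\Big(\frac{2}{3\pi^3\sigma^2}\Big)^{1/3}.
\end{equation}
In fact $u=S-\lambda R$ keeps fluctuating on the same scale as $q$, and so contributes at leading order.

With $z$ a standard normal variable, put
\[
\psi(u)=\E\max(u+qz,0),\qquad \mu(u)=\E|u+qz|,\qquad\text{so that}\quad\psi(\pm u)=\tfrac12(\mu(u)\pm u).
\]
The {\em limiting chain} on $\theta+\delta\mathbb{Z}$ jumps from $u$ to $u\pm\delta$ at rate $\psi(\mp u)$. We denote its stationary averages by $[\cdots]$, and define $m(\theta,V)=[\mu]$. This function is smooth, by the argument of section \ref{sec:def}. Stationarity of $u$ and $u^2$ gives
\begin{equation}\label{two}
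[u]=0,\qquad[u^2]=\delta m/2 .
\end{equation}
Consider the following system on $(\mathbb{R}/\delta\mathbb{Z})\times(0,\infty)$, in which $a$ is the only parameter:
\begin{equation}\label{reduced}
d\theta=a\sigma\,db(\tau),\qquad \frac{dV}{d\tau}=\sigma^2\Big(1-\frac{2V}{m(\theta,V)}\Big).
\end{equation}

\begin{lemma}\label{lem:nu}
Let $V_1$ and $V_2$ be the least and greatest $V$ for which $2V=m(\theta,V)$ for some $\theta$. Then $[V_1,V_2]\subset[\sigma^2/2\pi,\frac14]$, and outside $[V_1,V_2]$ the drift of $V$ points towards this interval. The system (\ref{reduced}) has a unique invariant law $\nu$, which is carried by $\{V_1\le V\le V_2\}$.
\end{lemma}

The proof is in appendix \ref{app:chain}. We define
\begin{equation}\label{kappa}
\frac1{m_*}=\int\frac{d\nu}{m},\qquad\kappa(a)=(\pi m_*)^{2/3},\qquad\Lambda=\kappa(a)\rho(a)e^{-\beta^2/3}=\Big(\frac43f_B^2m_*^2\Big)^{1/3}.
\end{equation}

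\begin{theorem}\label{thm:long}
Almost surely,
\begin{equation}\label{mistakes}
M(t)=\int_0^t\ol E\,dt'\sim\tfrac32\Lambda\,t^{2/3}\qquad(t\to\infty),
\end{equation}
and for every bounded continuous $g$,
\begin{equation}\label{law}
\lim_{T\to\infty}\frac1T\int_0^T\ol{g(t^{1/3}E)}\,dt=\int\frac{m_*}{m}\,\big[g(\Lambda\mu/m_*)\big]\,d\nu .
\end{equation}
The law defined by the right side has mean $\Lambda$ and unbounded support. The ratio $\kappa(a)$ of the exact pre-factor to that in (\ref{old}) satisfies
\begin{equation}\label{ends}
\kappa(a)=1+\frac{\pi-3}{18}\,a^6+O(a^8)\quad(a\to0),\qquad \kappa(a)\sim\Big(\frac{\pi}{\log(1/\sigma)}\Big)^{2/3}\quad(a\to1).
\end{equation}
\end{theorem}

\begin{proof}
By lemma \ref{lem:bounds}, $R\to\infty$ and $M\to\infty$, while $V$ stays in $[V_-,V_+]$. We enlarge this interval so that it contains $[V_1,V_2]$. Given $H$, errors occur for $y$ between $0$ and $-H/R$. The density of $y$ is Lipschitz and equals $f_B$ at zero. Also $Rf=\bra\varphi_\sigma(\lambda+H/R)\ket$. Up to errors $O((1+|u|^3)/R)$ we therefore have
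\[
Rp_\pm=f_B\psi(\mp u),\qquad Rf=f_B,\qquad R^2\bra\chi y\ket=\tfrac12f_B(u^2+q^2).
\]
The ratio $p_+(S)/p_-(S+\delta)$ decreases with $u$, and at $u=0$ it tends to $\psi(0)/\psi(\delta)<1$. The same applies on the left. So for large $R$ the law of $u$ under $w_X$ has uniformly geometric tails. It approaches, with all moments, the stationary law of the limiting chain with $\theta=W-\lambda R$, uniformly in $\theta$ and $V$. By (\ref{two}), up to errors $o(1)$,
\begin{equation}\label{largeR}
R\ol E=f_Bm,\qquad R\ol f=f_B,\qquad R\,\ol{uf}=0,\qquad R^2\dot R=\tfrac12f_B\big(\tfrac12\delta m+\sigma^2V\big).
\end{equation}

Use $\tau=M(t)$ as the time. By (\ref{dR}), $\lambda f_B-\ol{Sf}=\lambda\dot R/\sigma^2-\ol{uf}$. Both this quantity and $\dot R$ are $o(\ol E)$, by (\ref{largeR}). Equations (\ref{dW}) and (\ref{dV}) now show that $(\theta,V)$ obeys (\ref{reduced}), with a new Brownian motion and with additional drifts that tend to zero.

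Let $\mathcal G$ be the generator of (\ref{reduced}) on the compact invariant set $(\mathbb{R}/\delta\mathbb{Z})\times[V_-,V_+]$. It\^o's formula and the strong law for martingales give $\tau^{-1}\int_0^\tau\mathcal GF\,d\tau'\to0$ almost surely, for a countable $C^2$-dense family of smooth $F$. Thus any limit point of the occupation measures of $(\theta,V)$ annihilates $\mathcal GF$ for all smooth $F$. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, a probability measure with this property is invariant. So the occupation measures converge almost surely to $\nu$.

By (\ref{largeR}),
\[
\frac{d}{d\tau}\Big(R^2+\frac V2\Big)=\frac\delta2+\frac{\sigma^2V}{m}+\frac{\sigma^2}{2}-\frac{\sigma^2V}{m}+o(1)=\frac12+o(1).
\]
Hence $R\sim\sqrt{\tau/2}$ and $dt/d\tau=1/\ol E\sim\sqrt{\tau/2}/(f_Bm)$. An integration by parts gives, for every continuous $G(\theta,V)$,
\begin{equation}\label{weighted}
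\int_0^tG\,dt'=\frac{\sqrt2}{3f_B}\,M(t)^{3/2}\Big(\int\frac Gm\,d\nu+o(1)\Big).
\end{equation}
The choice $G=1$ gives $M\sim(3f_Bm_*t/\sqrt2)^{2/3}$, which is (\ref{mistakes}). It follows that $t^{1/3}f_B/R\to\Lambda/m_*$. So $t^{1/3}E=\Lambda\mu(u)/m_*+o(1)$, uniformly for bounded $u$. The choice $G=[g(\Lambda\mu/m_*)]$ in (\ref{weighted}) now gives (\ref{law}). The mean is $\Lambda$ because $[\mu]=m$, and the support is unbounded because $\mu(u)\ge|u|$. The expansions (\ref{ends}) are derived in appendix \ref{app:chain}.
\end{proof}

\section{Discussion}

Under a structural bias, every mistake changes $S$ by almost exactly $\pm a^2$. The fast dynamics therefore forgets everything about $S$ except its value modulo $a^2$. That value diffuses on the time scale of learning and modulates the learning speed. As a result the usual order parameters are random even for $N\to\infty$. The exponent $\frac13$ survives, and by (\ref{mistakes}) the number of mistakes becomes deterministic to leading order once $t\to\infty$ as well.

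These findings are compatible with the good numerical agreement reported in \cite{RHC}. Most of the simulations shown there have $a=\frac12$, where the $a^6$ term in (\ref{ends}) is about $10^{-4}$. For strong bias the correction is large. The process then spends much of its time with a lattice site close to $u=0$, where mistakes are rare and the lattice hardly moves, and (\ref{old}) overestimates the error by an unbounded factor.

We have not estimated the rate of convergence in $N$, and theorem \ref{thm:long} takes $N\to\infty$ before $t\to\infty$. Hypothesis (H1) excludes arithmetic teachers such as $B_i=\pm N^{-1/2}$. For rules with continuously distributed step sizes, such as the AdaTron, there is no lattice. We expect self-averaging of $R$ and $Q$ to be restored there, but have not proved it.

\appendix
\section{Microscopic Estimates}\label{app:micro}

Condition (\ref{spread}) plays the part of Cram\'er's condition in the theory of Edgeworth expansions \cite{petrov}. For the use of generic coefficients to remove lattice effects, see \cite{KS}. Bounding single weights by a Gronwall argument is an idea we take from \cite{GJ}.

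Suppose that $\bJ$ satisfies (\ref{spread}). Taking $k=\sqrt N$ shows that $|\bJ|^2\ge\epsilon$. For $0<k<\sqrt N$, use $|\sin jx|\le j|\sin x|$ with $j=\lceil\sqrt N/k\rceil$. This gives $\sum_i\sin^2(kJ_i)\ge\frac14\epsilon\min(k^2,N)$ for all $|k|\le N^4$.

Let $\hat v(k)=\E e^{ikv}$, and let $v'$ be an independent copy of $v$. Then $|\hat v(k)|^2=1-2\E\sin^2(k(v-v')/2)$. Hence, for every $i$,
\begin{equation}\label{cf}
\prod_{j\ne i}|\hat v(kJ_j)|\le Ce^{-c\min(k^2,N)}\qquad(|k|\le N^3).
\end{equation}
Esseen's inequality \cite[Chapter III]{petrov} states that $\Prob(|U-x|\le r)\le Cr\int_{-1/r}^{1/r}|\E e^{ikU}|\,dk$ for any real random variable $U$. It yields
\begin{equation}\label{anti}
\sup_x\Prob\Big(\Big|\sum_{j\ne i}J_jv_j-x\Big|\le r\Big)\le C(r+N^{-3}),
\end{equation}
and the same bound for the full sum.

\begin{proof}[Proof of lemma \ref{lem:good}]
Since $\chi_n\bJ_n\cdot\bxi_n\le0$, the rule (\ref{rule}) gives $|\bJ_{n+1}|^2\le|\bJ_n|^2+C/N$. So the norms stay bounded.

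Next we prove (\ref{spread}). Splitting the line into periods shows that
\[
\int\exp\big(-x^2-\epsilon^{-1}\sin^2(k'x+x')\big)\,dx\le C\sqrt\epsilon
\]
for all $k'\ge\frac14$ and all $x'$. Fix a vector $\bm g$ and $k\ge\sqrt N/4$, and consider the event that $|\bJ_0|\le C$ and $\sum_i\sin^2k(J_{0i}+g_i)\le2\epsilon N$. Its indicator is at most
\[
\exp\Big((C^2+2)N-N|\bJ_0|^2-\epsilon^{-1}\sum_i\sin^2k(J_{0i}+g_i)\Big).
\]
By (H1), its probability is at most $(C_1\sqrt\epsilon)^N$, with $C_1$ independent of $\epsilon$, $k$ and $\bm g$.

Condition on the inputs. Every $\bJ_n-\bJ_0$ with $n\le TN$ is one of at most $3^{TN}$ vectors $\bm g=N^{-1}\sum_jc_j\bxi_j$ with $c_j\in\{0,\pm1\}$, and this list does not depend on $\bJ_0$. Choose $\epsilon$ so that $3^TC_1\sqrt\epsilon<1$, and take a union bound over the list and over the integers $k\in[\sqrt N/4,3N^4]$. Real values of $k$ follow, because the $k$-derivative of $\sum_i\sin^2(kJ_{ni})$ is $O(\sqrt N)$. The same argument for $\bB'$, with $\bm g=0$, covers $\bB$.

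It remains to bound single weights. Changing $v_i$ to zero makes $\chi$ independent of $v_i$. By (\ref{anti}), applied to $\bB$ and $\bJ_n$, we thus have
\[
|\E_n[\chi_nv_{ni}]|\le C(|B_i|+|J_{ni}|+N^{-3})
\]
on the event just constructed. Put $\bm G_n=\bJ_0+N^{-1}\sum_{j<n}\chi_j\bv_j$. Since $\bJ_n-\bm G_n$ is parallel to $\bA$, we have $\|\bJ_n\|_\infty\le2\|\bm G_n\|_\infty+|\bJ_n|/\sqrt N$. By Azuma's inequality, the martingale parts of all the $G_{ni}$ are at most $N^{-1/3}$ in modulus, with probability tending to one. Then
\[
\|\bm G_n\|_\infty\le CN^{-1/3}+CN^{-1}\sum_{j<n}\|\bm G_j\|_\infty ,
\]
and Gronwall's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:edge}]
In this proof $s=\sigma|\bJ|$, which is bounded above and below. If $|S|>\log N$, Hoeffding's inequality shows that the indicator is constant outside an event of probability at most $2e^{-c\log^2N}$. Since $\E\Sigma=0$ and $\E\Sigma^2\le N$, both sides are $o(1)$.

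Now let $|S|\le\log N$. By (\ref{anti}), the indicator differs from $\Phi(N^2\bJ\cdot\bxi)$ by $O(N^{-2})$ in mean square. By the Cauchy--Schwarz inequality, this replacement costs $O(N^{-1/2})$. With $\Gamma(k)=\E[\Sigma e^{ik\bJ\cdot\bv}]$, Fourier inversion and $\Gamma(0)=0$ give
\[
\E[\Sigma\,\Phi(N^2\bJ\cdot\bxi)]=\frac1{2\pi}\int\frac{\Gamma(k)}{ik}\,e^{ikS-k^2/2N^4}\,dk .
\]
By (\ref{cf}), $|\Gamma(k)|\le CNe^{-c\min(k^2,N)}$ for $|k|\le N^3$, and always $|\Gamma|\le\sqrt N$. So the range $|k|>\log N$ contributes $o(1)$.

For small $x$ we have $\E[ve^{ixv}]/\hat v(x)=i\sigma^2x-\frac12x^2\E v^3+O(|x|^3)$. Also $\sum_jJ_j=S/a$ and $\sum_j|J_j|^3=O(N^{-1/3})$. For $|k|\le\log N$ this yields
\[
\Gamma(k)=e^{-s^2k^2/2}\Big(\frac{i\sigma^2kS}{a}-\frac12k^2|\bJ|^2\,\E v^3+O(|k|N^{-1/4})\Big).
\]
The integral therefore equals $\sigma^2a^{-1}S\varphi_s(S)+\frac12|\bJ|^2\varphi_s'(S)\,\E v^3+o(1)$. Finally, $|\bJ|^2\varphi_s'(S)=-S\varphi_s(S)/\sigma^2$.
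\end{proof}

\section{Lattice Averages in the Complex Plane}\label{app:complex}

Here we prove lemma \ref{lem:indep}. With $G(z)=\Prob(0<Ry\le z)$ we have
\[
p_+(S)=\varphi_q(u)\int_0^\infty G(z)e^{-z^2/2q^2}e^{-uz/q^2}dz,\qquad D(S):=p_--p_+=\Phi(-\beta)-\Phi(-S/s).
\]
So $p_\pm$ are entire functions of $S$. Since $G(0)=0$ and $G'(0)=f_B/R$, repeated integration by parts gives
\begin{equation}\label{asy}
p_+(S)\sim\frac{f_Bq^4}{Ru^2}\,\varphi_q(u),\qquad\Phi(-S/s)\sim\frac{s^2}{S}\,f(S),
\end{equation}
uniformly as $|S|\to\infty$ in any half-plane $\mathrm{Re}\,S\ge-C$. The reflection $(S,\lambda)\to(-S,-\lambda)$ exchanges $p_+$ and $p_-$, and gives the corresponding formulae on the left.

Let $S_j=W+j\delta$. Take the solution $w_j$ of (\ref{balance}) normalised by $w_{-1}p_+(S_{-1})=w_0p_-(S_0)=1$, and put $Z_g(W)=\sum_jw_jg(S_j)$ for $g\in\{1,f,Sf,E\}$. For $j\ge0$ the fluxes $F_j=w_jp_-(S_j)$ satisfy
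\begin{equation}\label{flux}
F_0=1,\qquad F_{j+1}=\frac{F_j}{1+D/p_+},\qquad w_j=\frac{F_{j+1}}{p_+}=\frac{F_j-F_{j+1}}{D},\qquad w_jE=F_j+F_{j+1},
\end{equation}
with all functions evaluated at $S_j$. For $W$ in a compact subset of $\mathbb{C}$, (\ref{asy}) shows that $p_+(S_j)\to0$ and $p_-(S_j)\to\Phi(-\beta)$ uniformly as $j\to\infty$. The left half is similar. Each $Z_g$ is therefore meromorphic on $\mathbb{C}$. On the real axis there are no poles and $Z_1>0$, so $\ol g=Z_g/Z_1$ is real-analytic. Moreover, any linear relation between the averages extends to the same relation between the $Z_g$ on $\mathbb{C}$.

Put $x_0=\lambda R$ and $x_1=\lambda Q/R$. For $S=x+iY$ with $x\ge0$ and $Y$ large, (\ref{asy}) gives, up to errors $O(\log|S|)$,
\begin{gather*}
\log|f|=\frac{Y^2-x^2}{2s^2},\qquad\log|p_+|=\frac{Y^2-(x-x_0)^2}{2q^2},\\
\log|p_+/f|=\tfrac12(q^{-2}-s^{-2})\big(Y^2-(x-x_1)^2\big).
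\end{gather*}
Note that $q<s$, because $R>0$. Choose $W_*\in(0,\delta)$ such that $W_*+\delta\mathbb{Z}$ avoids $0$, $x_0$ and $x_1$. Put $W=W_*+iY$, and let $Y\to\infty$ through multiples of $\delta$. At the sites $S_j$, the number $x-Y$ then keeps a fixed distance from these three points.

Call a quantity {\em large} if its modulus is at least $e^{c|S|}$, and {\em small} if it is at most $e^{-c|S|}$. At the sites $j\ge0$, the quantities $f$, $p_+$ and $p_+/f$ are large when $x-Y$ is below $0$, $x_0$ and $x_1$ respectively, and small when it is above. Let $j_*=Y/\delta+O(1)$ be the first site with $x-Y>\min(x_0,x_1)$.

For $0\le j<j_*$, the quantities $1/p_+$, $f/p_+$ and $D/p_+$ are small. By (\ref{flux}), $F_j=1+O(e^{-cY})$ for $j\le j_*$. So these sites contribute $2Y/\delta+O(1)$ to $Z_E$, and $o(1)$ to $Z_1$, $Z_f$ and $Z_{Sf}$.

Each site $j\ge j_*$ is of one of two types.
\begin{itemize}
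\item[(A)] $x-Y>\max(0,x_0)$. Then $f$ and $p_+$ are small, and $D=\Phi(-\beta)+o(1)$.
\item[(B)] $x_1<x-Y<0$, which requires $\lambda<0$. Then $f$ and $f/p_+$ are large, and $D\sim-s^2f/S$.
\end{itemize}
In both cases $D/p_+$ is large, $1/D=O(1)$ and $f/D=O(Y)$. In particular $p_-=p_+(1+D/p_+)$ vanishes at no site $j\ge0$, and $F_j=O(e^{-cY(j-j_*)})$ for $j>j_*$. Up to $o(1)$, the only remaining contribution thus comes from $j_*$, where $w_{j_*}\sim1/D$. It adds $O(1)$ to $Z_E$. To $(Z_1,Z_f,Z_{Sf})$ it adds
\begin{align*}
\text{type (A):}&\quad\big(1/\Phi(-\beta)+o(1),\ o(1),\ o(1)\big),\\
\text{type (B):}&\quad\big(o(1),\ -(1+i)Y/s^2+o(Y),\ -2iY^2/s^2+o(Y^2)\big).
\end{align*}

By reflection we may assume $\lambda\le0$. The left half of the lattice is then described by the same analysis with $-\lambda\ge0$ in place of $\lambda$, so its decisive site is of type (A). In all cases $Z_E=4Y/\delta+O(1)$, and $Z_1$ has a finite positive limit. Suppose that $\alpha_0Z_1+\alpha_1Z_f+\alpha_2Z_E\equiv0$ with real coefficients.

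If $\lambda<0$, choose $W_*$ so that $W_*+\delta\mathbb{Z}$ meets $(x_1,0)$. Then $j_*$ is of type (B). Divide the relation by $Y$ and pass to the limit. The imaginary part gives $\alpha_1=0$, the real part gives $\alpha_2=0$, and so $\alpha_0=0$. Also $|Z_{Sf}/Z_1|\to\infty$, so $\ol{Sf}$ is not constant.

If $\lambda=0$, both decisive sites are of type (A), and $Z_f\to0$. We obtain $\alpha_2=0$ and then $\alpha_0=0$. Finally $\alpha_1=0$, because $Z_f>0$ on the real axis. \qed

\section{Analysis of the Limiting Chain}\label{app:chain}

\begin{proof}[Proof of lemma \ref{lem:nu}]
We have $\mu(0)\le\mu(u)\le\sqrt{u^2+q^2}$. With (\ref{two}) this gives
\begin{equation}\label{mbounds}
m\ge q\sqrt{2/\pi},\qquad m^2\le\tfrac12\delta m+q^2 .
\end{equation}
So $2V/m$ tends to $0$ as $V\to0$, and to infinity as $V\to\infty$. Where $2V=m$ we have $q^2=\sigma^2m/2$, and (\ref{mbounds}) gives $\sigma^2/\pi\le m\le\frac12$. The claims about $V_1$, $V_2$ and the drift follow. Every trajectory approaches the compact invariant set $\{V_1\le V\le V_2\}$. Invariant laws therefore exist, and all are carried by this set.

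For uniqueness we first show that $\partial_V(V/m)>0$ when $\theta=\delta\vartheta$ with $0<\vartheta<1$. With $\mathcal D=q\,\partial/\partial q$, the claim is that $\mathcal D\log m<2$. Let
\[
\Psi(x)=\varphi(x)+x\Phi(x),\qquad r(x)=\Psi(-x)/\Psi(x),
\]
so that $\psi(u)=q\Psi(u/q)$. Direct calculation gives $1-r=x/\Psi$ and $r'=-\varphi/\Psi^2$. Put $x_j=\delta(\vartheta+j)/q$ and $r_j=r(x_j)$ for $j\ge0$. The $r_j$ decrease with $j$, and since $\Phi(x_j)>\frac12$,
\begin{equation}\label{Dr}
0<\mathcal Dr_j=(1-r_j)\big(1-\Phi(x_j)(1-r_j)\big)<\tfrac12(1-r_j)(1+r_j).
\end{equation}
Normalise the flux across zero to one. As in (\ref{flux}), the fluxes on the positive side are $F_j=r_0\cdots r_{j-1}$, and
\begin{equation}\label{mformula}
m=\delta\,\frac{U(\vartheta)+U(1-\vartheta)}{Z(\vartheta)+Z(1-\vartheta)},\qquad U(\vartheta)=\sum_{j\ge0}(F_j+F_{j+1}),\qquad Z(\vartheta)=\sum_{j\ge0}\frac{F_j-F_{j+1}}{\vartheta+j}.
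\end{equation}
We have $\mathcal DF_k=F_k\sum_{j<k}\mathcal Dr_j/r_j$ and $\sum_{k>j}F_k\le F_jr_j/(1-r_j)$. Hence (\ref{Dr}) gives
\[
\mathcal DU=2\sum_j\frac{\mathcal Dr_j}{r_j}\sum_{k>j}F_k<\sum_jF_j(1+r_j)=U .
\]
It also gives $\mathcal DF_k\le kF_k(1-r_{k-1})/r_{k-1}=k(F_{k-1}-F_k)$. After summation by parts,
\[
-\mathcal DZ=\sum_{k\ge1}\frac{\mathcal DF_k}{(\vartheta+k-1)(\vartheta+k)}\le\sum_{k\ge1}\frac{F_{k-1}-F_k}{\vartheta+k-1}=Z .
\]
By (\ref{mformula}), $\mathcal D\log m<2$, as claimed.

Under any invariant law, $\theta$ is uniform. Two stationary solutions can therefore be coupled so that they share the path of $\theta$. The distance between their $V$ components never increases, and it decreases at a uniform exponential rate while $\frac14\le\vartheta\le\frac34$. It thus tends to zero almost surely, and the two invariant laws coincide.
\end{proof}

\paragraph{Weak bias.}
Stationarity of $V$ gives $\int(2V/m)\,d\nu=1$, so $2V_1\le m_*\le2V_2$. It suffices to expand $m$, uniformly in $\theta$, at points where $2V=m$. At such points $q$ stays in a compact subset of $(0,\infty)$ as $\delta\to0$.

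For every polynomial $g$, stationarity of the limiting chain gives
\begin{equation}\label{poly}
\big[u\,(g(u+\delta)-g(u-\delta))\big]=\big[\mu\,(g(u+\delta)+g(u-\delta)-2g(u))\big].
\end{equation}
Since $\mu\le C(1+u^2)$, taking $g=u^{2k}$ shows by induction that $[u^{2k}]=O(\delta^k)$. Write $v_2=[u^2]=\delta m/2$ and $\mu_0=q\sqrt{2/\pi}$. The function $\mu$ is even, has bounded derivatives, and begins
\[
\mu(u)=\mu_0\Big(1+\frac{u^2}{2q^2}-\frac{u^4}{24q^4}+\cdots\Big).
\]
In particular $m=\mu_0+O(\delta)$ and $[u^2\mu]=v_2m+\mu_0([u^4]-v_2^2)/2q^2+O(\delta^3)$. The cases $g=u^4$ and $g=u^6$ of (\ref{poly}) read
\[
[u^4]=\tfrac32\delta[u^2\mu]-\tfrac12\delta^2v_2,\qquad[u^6]=\tfrac52\delta[u^4\mu]+O(\delta^4).
\]
They give first $[u^4]=3v_2^2+O(\delta^3)$, then $[u^2\mu]=v_2m+\delta v_2/\pi+O(\delta^3)$, and finally
\[
[u^4]=3v_2^2-\frac{\pi-3}{2\pi}\,\delta^2v_2+O(\delta^4),\qquad[u^6]=15v_2^3+O(\delta^4).
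\]
The average of $\mu$ over $\mathcal N(0,v_2)$ is $\sqrt{2(q^2+v_2)/\pi}$. This equals $\sqrt{m/\pi}$, because $2V=m$ implies $q^2+v_2=m/2$. Comparing the two averages by Taylor's formula, with a remainder of eighth order, we get
\[
m=\sqrt{\frac m\pi}+\frac{\mu_0}{24q^4}\,\frac{\pi-3}{2\pi}\,\delta^2v_2+O(\delta^4).
\]
To relative order $\delta$ we therefore have $m=\mu_0=1/\pi$, $q^2=1/2\pi$ and $v_2=\delta/2\pi$. The second term is then $m(\pi-3)\delta^3/24+O(\delta^4)$. So $\pi m=1+(\pi-3)\delta^3/12+O(\delta^4)$, which proves the first half of (\ref{ends}).

\paragraph{Strong bias.}
Let $\sigma\to0$ and $\ell=\log(1/\sigma)$. We must show that $\int d\nu/m\sim\ell$. Under $\nu$, the variable $\vartheta=\theta/\delta$ is uniform on $[0,1]$, and $\sigma^2/\sqrt{2\pi}\le q\le\sigma/2$.

If $\sigma\ell\le\vartheta\le1-\sigma\ell$, all the $r_j$ tend to zero uniformly, and (\ref{mformula}) gives $m\sim2\vartheta(1-\vartheta)$. Integrating over this range yields $\int d\nu/m\ge(1+o(1))\ell$.

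For the upper bound, note that $(u-\theta)(u-\theta+\delta)\ge0$ on the lattice. With (\ref{two}) and (\ref{mbounds}) this gives
\begin{equation}\label{mlow}
m\ge\max\big(2\delta\vartheta(1-\vartheta),\,q\sqrt{2/\pi}\big)\ge m_0(\vartheta):=\max\big(2\delta\vartheta(1-\vartheta),\,\sigma^2/\pi\big),
\end{equation}
and $\int_0^1d\vartheta/m_0=O(\ell)$. Take a stationary solution of (\ref{reduced}), and use $t'=\sigma^2\tau$ as the time. Then $\vartheta$ is a Brownian motion on the circle with variance $a^{-2}$ per unit time, and $dV/dt'=1-2V/m$. At the time $t_0=\ell^{-3}$ we thus have
\[
V(t_0)\ge t_0\,e^{-2I},\qquad I=\int_0^{t_0}\frac{dt'}{m_0(\vartheta(t'))}.
\]
Given $\vartheta(t_0)$, the reversed path is again Brownian, with density at most $C/\sqrt{t'}$ after a time $t'\le1$. So $\Prob(I>1\,|\,\vartheta(t_0))\le C\ell\sqrt{t_0}=C\ell^{-1/2}$. By (\ref{mlow}), the event $I>1$ contributes only $O(\ell^{1/2})$ to the expectation of $1/m$ at time $t_0$.

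On the event $I\le1$ we have $q\ge c\sigma\ell^{-3/2}$. By (\ref{mlow}), this event contributes at most
\[
\int_0^1\frac{d\vartheta}{\max(2\delta\vartheta(1-\vartheta),\,c\sigma\ell^{-3/2})}=(1+o(1))\,\ell .
\]
This proves the second half of (\ref{ends}), and completes the proof of theorem \ref{thm:long}.

\end{document}
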